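\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[The Brown measure of a sum of two free projections]
{An elementary computation of the Brown measure of a non-Hermitian sum of two free projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Zhou's formula for the Brown measure of $X=p+iq$, where $p$ and $q$ are freely independent Hermitian operators with two-point spectra and arbitrary weights. The atoms are found from Bessel's inequality, and the density from the Chebyshev recurrence. The proof starts from the definition of freeness. It uses no $S$-transform, no Stieltjes inversion, and no matrix model for the algebra of two projections.
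\end{abstract}

\maketitle

\section{Introduction}

Throughout, $(M,\tau)$ is a von Neumann algebra together with a faithful normal tracial state. Brown \cite{Brown} attached to each $X\in M$ a probability measure on $\CC$ that plays the role of an eigenvalue distribution, whether or not $X$ is normal. Early explicit examples are due to Haagerup and Larsen \cite{HL} and to Biane and Lehner \cite{BL}.

This paper concerns $X=p+iq$, where $p,q\in M$ are Hermitian and freely independent, and each has a two-point spectrum. The case where all the weights equal $1/2$ is covered by \cite[Example 6.1]{BL}. Zhou \cite[Theorem 6.1]{Zhou} settled the general case: the Brown measure consists of at most two atoms and an explicit density on arcs of a hyperbola. We give a simpler proof of that theorem in its full generality.

Zhou's proof has two main ingredients. One is the description of the algebra of two projections by $2\times2$ matrix-valued functions \cite{Halmos,Voiculescu}. The other is the law of the angle between two free projections, which is obtained by multiplying $S$-transforms, choosing a branch of a square root, and taking boundary values of a Stieltjes transform. That law is classical (\cite{Wachter}, \cite[Example 3.6.7]{VDN}). One could quote it, as Aubrun \cite{Aubrun} does for Hermitian polynomials in two free projections, but that only moves the work elsewhere.

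We assume neither ingredient. Our main tool is the product $w$ of $p$ and $q$, after each has been centered and scaled to variance $1$. Freeness makes the powers of $w$ and $w^*$ orthonormal. Moreover, $w+w^{-1}$ is Hermitian, and is an affine function of the operator whose law we need. The atoms and the density each follow from these facts in a few lines. To pass to the Brown measure, we use only that the Fuglede--Kadison determinant is multiplicative. Everything else is the spectral theorem and elementary analysis.

Several of the ideas have earlier sources. That a translate of $X$ has a normal square is used for the matrix model in \cite[Proposition 4.3]{Zhou2}; compare also \cite[Example 6.1]{BL}. Studying two projections through anticommuting operators is the method of Avron, Seiler and Simon \cite{ASS}, and Lemma \ref{lem:symmetries}(4) is a tracial form of their index formula; see also \cite{DH}. The orthogonality of alternating words underlies Voiculescu's free product construction \cite{VDN}, and recurrences with constant coefficients were applied to free products of groups by Cohen and Trenholme \cite{CT}. Closest to our use of $w$ is the work of Kunisky \cite{Kunisky}. He shows that the conditions $\tau(w^n)=0$, $n\geq1$, force the classical law, and he relates these traces to its moments through combinatorial recursions. Our contribution is the direct argument of Section \ref{sec:free}, which we have not found in the literature, and the resulting self-contained proof.

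Section \ref{sec:prelim} contains the definitions and two short lemmas, and Section \ref{sec:notation} sets up the notation. Section \ref{sec:general} expresses the Brown measure through four weights and one real measure, without assuming freeness (Proposition \ref{prop:general}). Section \ref{sec:free} finds these data when $p$ and $q$ are free (Propositions \ref{prop:weights} and \ref{prop:density}). The formula is assembled in Section \ref{sec:main} (Theorem \ref{thm:main}).

\section{Preliminaries}
\label{sec:prelim}

\subsection{Brown measure}
For normal $x\in M$, we write $\mu_x$ for its spectral measure with respect to $\tau$.

\begin{definition}
The \textbf{Fuglede--Kadison determinant} $\Delta(x)$ of $x\in M$ is determined by
\[
\log\Delta(x)=\int\log\lambda\,d\mu_{\abs{x}}(\lambda)\in[-\infty,\infty).
\]
The \textbf{Brown measure} of $x$ is the distribution $\frac1{2\pi}\nabla^2\log\Delta(z-x)$ in the variable $z\in\CC$.
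\end{definition}

If $x$ is normal, the definition gives $\log\Delta(x)=\int\log\abs{\lambda}\,d\mu_x(\lambda)$. We will use the product rule (\cite{FK}; see \cite[Proposition 2.5]{HS} for this generality):
\begin{equation}\label{eq:product}
\Delta(xy)=\Delta(x)\Delta(y)\qquad\text{for all }x,y\in M.
\end{equation}
Since $\frac1{2\pi}\log\abs{z}$ is the fundamental solution of $\nabla^2$, a compactly supported finite measure $\mu$ is the Brown measure of $x$ as soon as
\begin{equation}\label{eq:potential}
\log\Delta(z-x)=\int\log\abs{z-\lambda}\,d\mu(\lambda)\qquad\text{for all }z\in\CC.
\end{equation}

\subsection{Two symmetries}
Let $s,t\in M$ be symmetries, that is, Hermitian unitaries. Define the Hermitian elements
\begin{equation}\label{eq:CD}
C=\frac{st+ts}{2},\qquad D=\frac{st-ts}{2i},\qquad g=\sgn(D),\qquad e=g^2,
\end{equation}
where $\sgn(0)=0$. Thus $1-e$ is the projection onto the kernel of $D$.

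\begin{lemma}\label{lem:symmetries}
For any symmetries $s,t\in M$, the following hold.
\begin{enumerate}
\item $D^2=1-C^2$, and $e=\chi_{(-1,1)}(C)$.
\item $g$ anticommutes with $s$ and $t$. Hence $e$ commutes with them.
\item $1-e$ is the sum of four mutually orthogonal projections $e_{jk}$, $j,k\in\{0,1\}$, with $se_{jk}=(2j-1)e_{jk}$ and $te_{jk}=(2k-1)e_{jk}$.
\item $\tau(e_{11})-\tau(e_{00})=\frac12\tau(s+t)$ and $\tau(e_{10})-\tau(e_{01})=\frac12\tau(s-t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The element $st=C+iD$ is unitary, so $C^2+D^2=1$.

(2) We have $sDs=-D$, so $sgs=\sgn(-D)=-g$. The same holds for $t$.

(3) Since $D(1-e)=0$, the elements $s(1-e)$ and $t(1-e)$ commute. Take
\[
e_{jk}=\tfrac14\bigl(1+(2j-1)s\bigr)\bigl(1+(2k-1)t\bigr)(1-e).
\]

(4) By the trace property and (2), $\tau(se)=\tau(gsg)=-\tau(se)$. So $\tau(se)=0$, and likewise $\tau(te)=0$. Hence $\tau(s\pm t)=\sum_{j,k}\tau((s\pm t)e_{jk})$, and (3) evaluates this sum.
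\end{proof}

\subsection{Alternating words}

\begin{definition}
Two elements $u,v\in M$ are \textbf{freely independent} if $\tau(x_1\cdots x_n)=0$ whenever $n\geq1$, each $x_l$ has trace $0$, and the $x_l$ are alternately polynomials in $u$ and polynomials in $v$, beginning with either.
\end{definition}

We equip $M$ with the inner product $\langle x,y\rangle=\tau(y^*x)$.

\begin{lemma}\label{lem:words}
Let $u,v\in M$ be Hermitian, freely independent and of trace $0$. Suppose that $u^2=1+\gamma u$ and $v^2=1+\gamma'v$ for some scalars $\gamma,\gamma'$. Then the alternating words $1,u,v,uv,vu,uvu,\dots$ are orthonormal.
\end{lemma}

\begin{proof}
By freeness, each nonempty alternating word has trace $0$. Let $x,y$ be alternating words. If they do not begin with a common letter, then $y^*x$ is alternating. So $\langle x,y\rangle$ is $1$ if both are empty, and $0$ otherwise. If they do, say $x=ux'$ and $y=uy'$, then
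\[
y^*x=(y')^*x'+\gamma\,(y')^*ux'.
\]
The last word is nonempty and alternating, so $\langle x,y\rangle=\langle x',y'\rangle$. Induction on the length finishes the proof.
\end{proof}

\section{Notation and Outline of the Proof}
\label{sec:notation}

Let $X=p+iq$, where $p,q\in M$ are Hermitian with
\begin{equation}\label{eq:laws}
\mu_p=a\delta_\alpha+(1-a)\delta_{\alpha'},\qquad
\mu_q=b\delta_\beta+(1-b)\delta_{\beta'}.
\end{equation}
Here $a,b\in(0,1)$, and the real numbers $\sA=\alpha'-\alpha$ and $\sB=\beta'-\beta$ are nonzero. The elements
\[
s=\frac{2p-\alpha-\alpha'}{\sA},\qquad t=\frac{2q-\beta-\beta'}{\sB}
\]
are symmetries, with traces $\sigma=1-2a$ and $\rho=1-2b$ in $(-1,1)$. From now on, $C,D,g,e,e_{jk}$ refer to this pair. We have
\[
X=m+Y,\qquad m=\frac{\alpha+\alpha'}2+i\,\frac{\beta+\beta'}2,\qquad Y=\frac{\sA s+i\sB t}{2}.
\]
Because $s^2=t^2=1$,
\begin{equation}\label{eq:square}
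Y^2=h(C),\qquad\text{where }h(x)=\tfrac14\bigl(\sA^2-\sB^2+2i\sA\sB x\bigr).
\end{equation}
By Lemma \ref{lem:symmetries}(3), $Xe_{jk}=z_{jk}e_{jk}$, where
\[
z_{00}=\alpha+i\beta,\quad z_{01}=\alpha+i\beta',\quad z_{10}=\alpha'+i\beta,\quad z_{11}=\alpha'+i\beta'.
\]
For $\theta\in(0,\pi/2)$, put $\lambda_1(\theta)=m-R(\theta)$ and $\lambda_2(\theta)=m+R(\theta)$, where, with the principal square root,
\begin{equation}\label{eq:R}
R(\theta)=
\begin{cases}
\frac12\sqrt{\sA^2-\sB^2+2i\sA\sB\cos2\theta}&\text{if }\abs{\sA}\geq\abs{\sB},\\[3pt]
\frac i2\sqrt{\sB^2-\sA^2-2i\sA\sB\cos2\theta}&\text{if }\abs{\sA}<\abs{\sB}.
\end{cases}
\end{equation}
These are the parameterizations of \cite{Zhou}. We will only use that $R$ is a Borel function with $R(\theta)^2=h(\cos2\theta)$.

Finally, let $\omega$ be the measure on $(0,\pi/2)$ that corresponds to the restriction of $\mu_C$ to $(-1,1)$ under the bijection $x=\cos2\theta$. By Lemma \ref{lem:symmetries}(1), its total mass is $\tau(e)$.

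The proof has three steps:
\begin{enumerate}
\item Express the Brown measure in terms of the $\tau(e_{jk})$ and $\omega$.
\item Find the $\tau(e_{jk})$.
\item Find $\mu_C$ on $(-1,1)$, and hence $\omega$.
\end{enumerate}

\section{Brown Measure in Terms of Weights and a Measure}
\label{sec:general}

The first step does not require freeness.

\begin{proposition}\label{prop:general}
For Hermitian $p,q$ with the laws \eqref{eq:laws}, the Brown measure of $X$ is
\[
\mu=\sum_{j,k}\tau(e_{jk})\,\delta_{z_{jk}}+\frac{(\lambda_1)_*\omega+(\lambda_2)_*\omega}{2}.
\]
\end{proposition}

\begin{proof}
For $x\in M$ commuting with $e$, put $L(x)=\log\Delta(xe+1-e)$. By \eqref{eq:product}, $L(xy)=L(x)+L(y)$ for such elements. Also $L(g)=0$, because $g+1-e$ is unitary.

Fix $z\in\CC$ and let $\zeta=z-m$, so that $z-X=\zeta-Y$. Lemma \ref{lem:symmetries}(2) gives $g(\zeta-Y)=(\zeta+Y)g$, and therefore $L(\zeta-Y)=L(\zeta+Y)$. Using \eqref{eq:square} and $e=\chi_{(-1,1)}(C)$, we obtain
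\begin{align*}
2L(z-X)=L(\zeta^2-Y^2)
&=\int_{(-1,1)}\log\abs{\zeta^2-h(x)}\,d\mu_C(x)\\
&=\int\bigl(\log\abs{z-\lambda_1(\theta)}+\log\abs{z-\lambda_2(\theta)}\bigr)\,d\omega(\theta).
\end{align*}
Now $z-X$ is the product of $(z-X)e+1-e$ and the normal element $e+\sum_{j,k}(z-z_{jk})e_{jk}$. Omitting the terms with $e_{jk}=0$, we get
\[
\log\Delta(z-X)=L(z-X)+\sum_{j,k}\tau(e_{jk})\log\abs{z-z_{jk}}.
\]
The two displays show that $\mu$ satisfies \eqref{eq:potential}.
\end{proof}

\section{Computation of the Weights and the Density}
\label{sec:free}

In this section, $p$ and $q$ are freely independent. Let
\[
r=\sqrt{(1-\sigma^2)(1-\rho^2)}>0,\qquad w=\frac{(s-\sigma)(t-\rho)}{r}.
\]

\begin{lemma}\label{lem:w}
The elements $w^n$ and $(w^*)^n$, $n\geq1$, together form an orthonormal family. Moreover, $w$ is invertible, and
\begin{equation}\label{eq:key}
w+w^{-1}=\frac{2(C+\sigma\rho)}{r},\qquad w-w^*=\frac{2iD}{r}.
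\end{equation}
\end{lemma}

\begin{proof}
Write $w=uv$, with $u=(s-\sigma)/\sqrt{1-\sigma^2}$ and $v=(t-\rho)/\sqrt{1-\rho^2}$. We have $(s-\sigma)^2=(1-\sigma^2)-2\sigma(s-\sigma)$, and similarly for $t$. So Lemma \ref{lem:words} applies, and gives the first claim.

Since $(s-\sigma)(s+\sigma)=1-\sigma^2$ and $(t-\rho)(t+\rho)=1-\rho^2$, the inverse of $w$ is $(t+\rho)(s+\sigma)/r$. Then \eqref{eq:key} can be read off from
\begin{align*}
rw&=st-\rho s-\sigma t+\sigma\rho,\\
rw^{-1}&=ts+\rho s+\sigma t+\sigma\rho,\\
rw^*&=ts-\rho s-\sigma t+\sigma\rho.\qedhere
\end{align*}
\end{proof}

We begin with the weights.

\begin{proposition}\label{prop:weights}
If $p$ and $q$ are freely independent, then
\begin{align*}
\tau(e_{00})&=\max(0,a+b-1),&\tau(e_{01})&=\max(0,a-b),\\
\tau(e_{11})&=\max(0,1-a-b),&\tau(e_{10})&=\max(0,b-a).
\end{align*}
\end{proposition}

\begin{proof}
By Lemma \ref{lem:symmetries}(3), $we_{jk}=\kappa_{jk}e_{jk}$, where $\kappa_{jk}=(2j-1-\sigma)(2k-1-\rho)/r$. The $w^n$ are orthonormal, so Bessel's inequality gives
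\[
\kappa_{jk}^n\,\tau(e_{jk})=\langle w^n,e_{jk}\rangle\longrightarrow0\qquad(n\to\infty).
\]
Thus $\tau(e_{jk})=0$ whenever $\abs{\kappa_{jk}}\geq1$. But $\kappa_{00}\kappa_{11}=\kappa_{01}\kappa_{10}=1$. Hence at least one of $\tau(e_{00}),\tau(e_{11})$ vanishes, and so does at least one of $\tau(e_{01}),\tau(e_{10})$. By Lemma \ref{lem:symmetries}(4),
\[
\tau(e_{11})-\tau(e_{00})=1-a-b,\qquad\tau(e_{10})-\tau(e_{01})=b-a.
\]
The four traces are nonnegative, so the formulas follow.
\end{proof}

Next we show that multiplying $\mu_C$ by $1-x^2$, which removes its atoms at $\pm1$, leaves a semicircle. We write $x_+=\max(x,0)$.

\begin{proposition}\label{prop:density}
If $p$ and $q$ are freely independent, then, as measures on $\R$,
\begin{equation}\label{eq:semicircle}
(1-x^2)\,d\mu_C(x)=\frac1\pi\sqrt{\bigl(r^2-(x+\sigma\rho)^2\bigr)_+}\;dx.
\end{equation}
\end{proposition}

\begin{proof}
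The Chebyshev polynomials $U_n$ are given by $U_{-1}=0$, $U_0=1$ and $U_{n+1}(x)=2xU_n(x)-U_{n-1}(x)$. They satisfy $U_n(\cos\phi)\sin\phi=\sin((n+1)\phi)$.

Let $y=(C+\sigma\rho)/r$ and $\xi_n=w^n-(w^*)^n$. As $y$ is Hermitian, \eqref{eq:key} gives both $2y=w+w^{-1}$ and $2y=w^*+(w^*)^{-1}$. Hence $\xi_{n+1}=2y\xi_n-\xi_{n-1}$. Since $\xi_0=0$, it follows that
\[
\xi_{n+1}=U_n(y)\,\xi_1\qquad(n\geq0).
\]
By \eqref{eq:key} and Lemma \ref{lem:symmetries}(1), $\xi_1\xi_1^*=4(1-C^2)/r^2$. So the integral of $U_n((x+\sigma\rho)/r)$ against the left side of \eqref{eq:semicircle} is
\[
\tau\bigl(U_n(y)(1-C^2)\bigr)=\frac{r^2}4\,\tau(\xi_{n+1}\xi_1^*)=\frac{r^2}{2}\,\delta_{n,0},
\]
where the last step is the orthonormality in Lemma \ref{lem:w}. With the substitution $x+\sigma\rho=r\cos\phi$, its integral against the right side is
\[
\frac{r^2}{\pi}\int_0^\pi\sin((n+1)\phi)\sin\phi\,d\phi=\frac{r^2}2\,\delta_{n,0}.
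\]
Since $U_n$ has degree $n$, the two measures have the same moments. Both have compact support, so they are equal.
\end{proof}

\section{The Brown measure of $X$}
\label{sec:main}

It remains to write the answer in the variable $\theta$.

\begin{theorem}[{Zhou \cite[Theorem 6.1]{Zhou}}]\label{thm:main}
Let $p,q\in(M,\tau)$ be Hermitian and freely independent, with
\[
\mu_p=a\delta_\alpha+(1-a)\delta_{\alpha'},\qquad\mu_q=b\delta_\beta+(1-b)\delta_{\beta'},
\]
where $a,b\in(0,1)$, $\alpha\neq\alpha'$ and $\beta\neq\beta'$. Put
\begin{align*}
\epsilon_{00}&=\max(0,a+b-1),&\epsilon_{01}&=\max(0,a-b),\\
\epsilon_{11}&=\max(0,1-a-b),&\epsilon_{10}&=\max(0,b-a),
\end{align*}
and
\[
\epsilon=1-\sum_{j,k}\epsilon_{jk},\qquad f(x)=1+\bigl(4ab-2(a+b)\bigr)x+(a-b)^2x^2.
\]
Then $\epsilon>0$, and
\[
d\nu(\theta)=\frac{2}{\pi\epsilon}\,\Im\Bigl(\sqrt{f(\sec^2\theta)}\Bigr)\cot\theta\,d\theta
\]
is a probability measure on $(0,\pi/2)$. Here square roots of negative numbers have positive imaginary part. With $\lambda_1,\lambda_2$ as in Section \ref{sec:notation}, the Brown measure of $X=p+iq$ is
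\[
\mu=\epsilon_{00}\delta_{\alpha+i\beta}+\epsilon_{01}\delta_{\alpha+i\beta'}
+\epsilon_{10}\delta_{\alpha'+i\beta}+\epsilon_{11}\delta_{\alpha'+i\beta'}
+\epsilon\,\frac{(\lambda_1)_*\nu+(\lambda_2)_*\nu}{2}.
\]
\end{theorem}

\begin{proof}
Proposition \ref{prop:weights} gives $\tau(e_{jk})=\epsilon_{jk}$. So $\omega$ has total mass $\mu_C((-1,1))=\tau(e)=\epsilon$. This is positive, because the right side of \eqref{eq:semicircle} is not the zero measure. By Proposition \ref{prop:general}, it now suffices to show that $\omega=\epsilon\nu$.

Substituting $x=\cos2\theta$ in \eqref{eq:semicircle} gives
\[
\frac{d\omega}{d\theta}=\frac{\sqrt{\bigl(r^2-(\cos2\theta+\sigma\rho)^2\bigr)_+}}{\pi\sin\theta\cos\theta}.
\]
We have $1-\sigma\rho=2(a+b)-4ab$ and $(1-\sigma\rho)^2-r^2=(\sigma-\rho)^2=4(a-b)^2$. Therefore
\[
(\cos2\theta+\sigma\rho)^2-r^2=\bigl(2\cos^2\theta-(1-\sigma\rho)\bigr)^2-r^2=4\cos^4\theta\,f(\sec^2\theta).
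\]
Hence $d\omega/d\theta=\frac2\pi\Im\bigl(\sqrt{f(\sec^2\theta)}\bigr)\cot\theta$, as required.
\end{proof}

We close with two consequences of the proof. The first is also in \cite{Zhou}.

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:main}, $X$ is not normal.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:w}, $pq-qp=\frac14\sA\sB r\,(w-w^*)$, and $w,w^*$ are orthonormal. So $p$ and $q$ do not commute.
\end{proof}

\begin{corollary}
Theorem \ref{thm:main} also holds for freely independent normal $p,q$ with the laws \eqref{eq:laws}, where $a,b\in(0,1)$ and the atoms $\alpha\neq\alpha'$, $\beta\neq\beta'$ are complex. In place of \eqref{eq:R}, one may take any Borel function $R$ with $R(\theta)^2=h(\cos2\theta)$.
\end{corollary}

\begin{proof}
The elements $s$ and $t$ are normal with spectrum $\{-1,1\}$, so they are still freely independent symmetries. No later step uses that the atoms are real.
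\end{proof}

\end{document}
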